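\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KD}{\texttt{KD}}
\newcommand{\KI}{\texttt{KI}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\gapstar}{\mathrm{gap}^*}
\newcommand{\mmb}{m^{\mathrm{mb}}}
\newcommand{\mmf}{m^{\mathrm{mf}}}
\newcommand{\dmb}{\delta^{\mathrm{mb}}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Regret Tail Bounds\\ in Optimistic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khodadadian and Moharrami gave gap-dependent tail bounds for the regret of a UCBVI-type algorithm and of optimistic $Q$-learning in tabular Markov decision processes with horizon $H$. We treat both algorithms with one scalar inequality about positive parts, using no stopping time and no dyadic decomposition. The argument replaces their sub-Gaussian term by an exponential term whose scale does not grow with the number of episodes.

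Their UCBVI theorem needs a correction. Its baseline is proportional to $H^3$, and a two-state example shows that $H^4$ is necessary. We prove the theorem for every $H$ with a baseline of this optimal order, and with the original baseline for $H\le 32$. We prove their $Q$-learning theorem in full and lower its baseline from order $H^6$ to order $H^5$.
\end{abstract}

\section{Introduction}

We study an agent that plays $K$ episodes of length $H$ in a Markov decision process (MDP) with $S$ states, $A$ actions and unknown transitions. Its cumulative regret $R_K$ is random, and the usual guarantees control its mean or one of its quantiles. \citet{km} bound $\PP(R_K\ge x)$ as a function of $x$ for two optimistic algorithms. Each bound is the sum of a sub-Gaussian term and the probability that a confidence interval fails. The sub-Gaussian decay starts at a baseline inversely proportional to the smallest positive action gap $\gapstar$.

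To prove their main result, on UCBVI, they stop each episode at its first suboptimal action and join two martingales at that time. They then move one martingale out of a clipping operator, sort the episodes into dyadic classes, and bound the size of each class through the Cauchy--Schwarz inequality. We replace these steps by a single operation: subtract a threshold from the Bellman recursion for $V^k-V^*$ and take positive parts. This gives the following results.

\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:mb} is the UCBVI tail bound for both bonus schedules, with the original burn-in and failure probability and with a faster decay. Its entire proof is Section~\ref{sec:proof-mb}.

\item Our baseline has leading factor $4H^4$, where the original has $128H^3$. Hence we recover the printed statement for $H\le32$, but not for all $H$. No proof can do so: Proposition~\ref{prop:lower} shows that the printed statement is false for large $H$, whatever constant replaces $128$.

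\item Theorem~\ref{thm:mf} implies the $Q$-learning tail bound as printed, for all parameter values, and saves a factor $H$ in its baseline.
\end{itemize}

\section{Related Work}

\paragraph{Worst-case regret.}
UCBVI is due to \citet{azar}, and optimistic $Q$-learning to \citet{jin}. Our proofs of optimism are the standard ones. From \citet{jin} we also take the estimates on the step-size weights and the idea of cancelling $V^k-V^*$ between consecutive steps at the cost of a factor $1+1/H$.

\paragraph{Gap-dependent analysis.}
The principle that bonuses below about $\gapstar/H$ may be discarded is the clipping method of \citet{sj}. \citet{dann21} sharpened it using the first step with a positive gap. That device also appears in \citet{km} and in recent work such as \citet{zzx26}. Our inequality \eqref{eq:episode} is a variant of these clipped regret decompositions. What we add is its derivation from Lemma~\ref{lem:key}, which concerns a single step and an arbitrary average, and therefore applies unchanged to $Q$-learning.

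\citet{xu} carry clipping through a model-free recursion for a different algorithm. For optimistic $Q$-learning, \citet{yang} obtain the order $H^6SA/\gapstar$, up to a logarithm, by a dyadic argument, and \citet{km} import their estimate. The finer bound of \citet{zzx25} has the same order when all positive gaps are equal.

\paragraph{Tail behavior.}
Regret tails in bandits were studied by \citet{fan} and \citet{simchi}. \citet{lee} prove bounds at all confidence levels for a broad family of UCBVI-type algorithms in time-homogeneous MDPs. They point out that the $\sqrt K$ fluctuation term of \citet{km} appears loose, and their gap-dependent bound avoids it. Their algorithm pools visits across steps, and their bound has a larger leading constant and further additive terms, so it does not give the statements below. Our concentration step, Lemma~\ref{lem:chernoff}, is the classical Chernoff bound for conditional means; see \citet{freedman} and, in reinforcement learning, \citet{dann17}.

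\section{Problem Formulation}

Write $[n]=\{0,\dots,n-1\}$ and $x_+=\max\{x,0\}$. At step $h\in[H]$ the MDP has a known reward $r_h(s,a)\in[0,1]$ and an unknown kernel $P_h(\cdot\mid s,a)$. We put $P_hf(s,a)=\sum_{s'}P_h(s'\mid s,a)f(s')$. The last step leads to a dummy state, where all value functions, true or estimated, are zero. The value of a deterministic Markov policy $\pi$ and the optimal values satisfy
\[
V_h^\pi(s)=(r_h+P_hV^\pi_{h+1})(s,\pi_h(s)),\qquad
Q_h^*=r_h+P_hV_{h+1}^*,\qquad V_h^*(s)=\max_aQ_h^*(s,a).
\]
Let $\gap_h(s,a)=V_h^*(s)-Q_h^*(s,a)\in[0,H-h]$, and let $\gapstar\le H$ be the smallest positive gap. If there is none, the regret is zero.

In episode $k\in[K]$ the agent chooses $\pi^k$ from past observations and generates $(s_h^k,a_h^k)_{h\in[H]}$ from a fixed state $s_0$. Let $n_h^k(s,a)$ count the visits to $(s,a)$ at step $h$ before episode $k$. Let $\E_k$ denote expectation given the history up to and including the choice of $\pi^k$. The regret is $R_K=\sum_{k\in[K]}\Delta_k$, where
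\begin{equation}\label{eq:gaps}
\Delta_k\coloneqq V_0^*(s_0)-V_0^{\pi^k}(s_0)=\E_k\sum_{h\in[H]}\gap_h(s_h^k,a_h^k).
\end{equation}
The equality follows by iterating $V_h^*-V_h^\pi=\gap_h+P_h(V_{h+1}^*-V_{h+1}^\pi)$ along $\pi=\pi^k$.

As usual, we draw in advance an i.i.d.\ sequence with law $P_h(\cdot\mid s,a)$ for each triple $(s,a,h)$, independently across triples. The $i$th visit to the triple uses its $i$th sample. This does not change the law of the process.

The only concentration result we quote is the inequality of \citet{hoeffding}. If $X_i$ are independent, centered, and confined to intervals of lengths $\ell_i$, then $\PP(\sum_iX_i\ge z)\le\exp(-2z^2/\sum_i\ell_i^2)$ for $z>0$.

\section{Main Results}

Both algorithms are those of \citet{km}. They play a greedy policy $\pi_h^k(s)\in\arg\max_aQ_h^k(s,a)$, with any rule for breaking ties. Throughout, $\alpha\in[0,1]$ and $\mu>0$.

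\subsection{Model-based tail bound: UCBVI}

Put $L=\frac12S\ln2+\mu K^\alpha$. The $K$-dependent schedule (\KD) uses $L_k=L$, and the $K$-independent schedule (\KI) uses $L_k=\frac12S\ln2+\mu(k+1)^\alpha$. The bonus is $b_h^k(n)=(H-h-1)\sqrt{L_k/n}$, with $b_h^k(0)=\infty$. Let $\hat P_h^k$ be the empirical kernel before episode $k$, arbitrary at unvisited pairs. The algorithm computes, backward in $h$,
\begin{equation}\label{eq:ucbvi}
Q_h^k=\min\bigl\{r_h+\hat P_h^kV_{h+1}^k+b_h^k(n_h^k),\ H-h\bigr\},\qquad V_h^k(s)=\max_aQ_h^k(s,a).
\end{equation}
For $\gamma\in[0,1]$, set $k_0=\lceil K^\gamma\rceil$ and
\[
\dmb=SAHK\cdot\begin{cases}\exp(-2\mu K^\alpha),&\KD,\\ \exp(-2\mu K^{\gamma\alpha}),&\KI.\end{cases}
\]
Theorem~1 of \citet{km} asserts that\footnote{Their display omits the positive part, which they define just before the theorem and use in their proof sketch. It cannot be dropped; see Section~\ref{sec:proof-lower}.}
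\begin{equation}\label{eq:km}
\PP(R_K\ge x)\le\exp\left(-\frac{(x-Hk_0-m)_+^2}{4H(H+1)(2H+1)K/3}\right)+\dmb,\qquad x\ge Hk_0,
\end{equation}
with the baseline $m=128H^3SAL/\gapstar$.

\begin{theorem}\label{thm:mb}
Let
\[
\mmb=\frac{4H^3(H-1)SAL}{\gapstar}+SAH(H+1).
\]
Under either schedule, for every $\gamma\in[0,1]$ and $y>0$,
\begin{equation}\label{eq:mb}
\PP(R_K\ge Hk_0+y)\le\exp\left(-\frac{(y-\mmb)_+^2}{2H(H+1)\,y}\right)+\dmb.
\end{equation}
In particular, \eqref{eq:km} holds for every $m\ge\mmb$.
\end{theorem}

For $y\ge2\mmb$, the first term of \eqref{eq:mb} is at most $\exp(-y/(8H(H+1)))$, so the scale of decay does not depend on $K$. To compare baselines, note that $3HL/\gapstar\ge1$, whence
\[
\mmb\le\Bigl(4H-1+\frac3H\Bigr)\frac{H^3SAL}{\gapstar}.
\]
The factor in parentheses is at most $6H$ for all $H$, and at most $128$ for $H\le32$.

\begin{prop}\label{prop:mean}
In the setting of Theorem~\ref{thm:mb}, $\E[R_K]\le Hk_0+\mmb+HK\dmb$.
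\end{prop}

The next result shows that the fourth power of $H$ is a property of the algorithm.

\begin{prop}\label{prop:lower}
For each $H\ge2$ there is an MDP with $S=A=2$ and $\gapstar=1$ on which every run of the \KD{} algorithm with $K\ge H^5L$ satisfies
\[
R_K>H^2(H-1)^2L/16.
\]
Consequently, under either schedule, \eqref{eq:km} with $m=CH^3SAL/\gapstar$ is false in general whenever $(H-1)^2>64CH$.
\end{prop}

For $C=128$ this covers all $H\ge8194$. We do not decide whether that particular constant works for $33\le H\le8193$.

The factor $H$ is lost in the dyadic step of the original proof. The count $C(n)$ used there is summed over all $H$ steps, so it equals $H$ times the number of episodes in the $n$th class. The lower bound $2^{n-1}\gapstar C(n)$ treats it as the number of episodes. Restoring the factor changes $128H^3$ to $128H^4$.

\subsection{Model-free tail bound: optimistic $Q$-learning}

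Put $\iota=\ln(2SAHK)+\mu K^\alpha$, $b(t)=4\sqrt{H^3\iota/t}$ and $\beta_t=(H+1)/(H+t+1)$. For $h\in[H]$, the algorithm starts from $Q_h^0\equiv H$ and uses $V_h^k(s)=\min\{H,\max_aQ_h^k(s,a)\}$. If episode $k$ makes the $t$th visit to $(s,a,h)$, then
\begin{equation}\label{eq:qlearning}
Q_h^{k+1}(s,a)=(1-\beta_t)Q_h^k(s,a)+\beta_t\bigl(r_h(s,a)+V_{h+1}^k(s_{h+1}^k)+b(t)\bigr).
\end{equation}
Entries not visited in episode $k$ keep their values.

\begin{theorem}\label{thm:mf}
Let $\mmf=1200H^5SA\iota/\gapstar$. For every $x\ge0$,
\[
\PP(R_K\ge x)\le\exp\left(-\frac{(x-\mmf)_+}{H^2}\right)+e^{-\mu K^\alpha}.
\]
Moreover, $\E[R_K]\le\mmf/2+KH^2e^{-\mu K^\alpha}$.
\end{theorem}

Since $R_K\le HK$, only $x\le HK$ matters, and there $(x-\mmf)_+/H^2\ge(x-\mmf)_+^2/(H^3K)$. This gives Theorem~2 of \citet{km}, which has the latter exponent and the larger baseline $3242eH^6SA\iota/\gapstar$.

\section{Proof sketch}

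\paragraph{One step.}
Under optimism the error $u=V_h^k(s)-V_h^*(s)$ is nonnegative. If the greedy action has gap $d$, then $d+u$ is at most a bonus term plus an average of errors at step $h+1$. For UCBVI the average is over next states, and for $Q$-learning it is over earlier visits.

\paragraph{The role of the gap.}
We subtract a threshold of at most $\gapstar/2$ from both sides and take positive parts. If $d=0$, there is no regret to record at this step. If $d>0$, at least half of $d$ survives the subtraction. One inequality covers both cases, so there is no need to know when a suboptimal action first occurs.

\paragraph{Summation and concentration.}
Each bonus term is now reduced by a positive constant, which makes its sum over all visits finite. The regret is thus bounded by the conditional means of nonnegative costs whose total is bounded. A Chernoff bound with one term per episode finishes the proof.

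\section{Proof Analysis}

\subsection{Proof of Theorem~\ref{thm:mb}}\label{sec:proof-mb}

\begin{lemma}\label{lem:key}
Let $u,\eps,\theta\ge0$ with $\eps+\theta\le\gapstar/2$, and let $d\in\{0\}\cup[\gapstar,\infty)$. If $d+u\le c+\E U$ for a number $c$ and a bounded random variable $U$, then
\[
d/2+(u-\eps-\theta)_+\le(c-\eps)_++\E(U-\theta)_+.
\]
\end{lemma}

\begin{proof}
The left side is at most $(d+u-\eps-\theta)_+$. Indeed, the two are equal if $d=0$, and otherwise $d/2+u$ lies between them. Finally, $d+u-\eps-\theta\le(c-\eps)+\E(U-\theta)$ is at most the right side, which is nonnegative.
\end{proof}

\begin{lemma}\label{lem:chernoff}
For $k\in[K]$, let $Y_k\in[0,B]$ be determined by the end of episode $k$. For $\lambda\ge0$,
\[
\PP\Bigl(\sum_k\E_kY_k\ge y,\ \sum_kY_k\le m\Bigr)\le\exp\left(\frac{\lambda m-(1-e^{-\lambda})y}{B}\right).
\]
\end{lemma}

\begin{proof}
Put $\rho=1-e^{-\lambda}$. Convexity gives $\E_ke^{-\lambda Y_k/B}\le1-\rho\,\E_kY_k/B\le e^{-\rho\,\E_kY_k/B}$. By successive conditioning, $\exp\bigl(\sum_k(\rho\,\E_kY_k-\lambda Y_k)/B\bigr)$ has mean at most one. Apply Markov's inequality.
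\end{proof}

\paragraph{Optimism.}
Let $\mathcal G$ be the following event: for all $s,a$, $h\le H-2$ and $1\le n\le K$, the frequency of each set of states among the first $n$ samples of $(s,a,h)$ exceeds its probability by at most $\sqrt{L_{k_0}/n}$. Hoeffding's inequality and a union bound give
\[
\PP(\mathcal G^c)\le SAHK\,2^Se^{-2L_{k_0}}\le\dmb.
\]
Fix an outcome in $\mathcal G$ and an episode $k\ge k_0$, so that $L_{k_0}\le L_k\le L$. The function $V_{h+1}^k$ takes values in $[0,H-h-1]$. Apply the definition of $\mathcal G$ to the sets $\{V_{h+1}^k>z\}$ and their complements, and integrate over $z$ in this interval. This gives $|(\hat P_h^k-P_h)V_{h+1}^k|\le b_h^k(n_h^k)$, which also holds trivially if $n_h^k=0$ or $h=H-1$. Since $0\le r_h+P_hV_{h+1}^k\le H-h$, equation \eqref{eq:ucbvi} yields
\begin{equation}\label{eq:sandwich}
0\le Q_h^k-r_h-P_hV_{h+1}^k\le c_h(n_h^k),
\end{equation}
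where $c_h(0)=H-h$ and $c_h(n)=\min\{H-h,\,2(H-h-1)\sqrt{L/n}\}$ for $n\ge1$. The lower bound and backward induction give $U_h^k\coloneqq V_h^k-V_h^*\ge0$. For every $s$ and $a=\pi_h^k(s)$, the upper bound gives
\begin{equation}\label{eq:onestep}
\gap_h(s,a)+U_h^k(s)=Q_h^k(s,a)-Q_h^*(s,a)\le c_h(n_h^k(s,a))+P_hU_{h+1}^k(s,a).
\end{equation}

\paragraph{Regret of one episode.}
Let $\eps_h=(H-h-1)\gapstar/H^2$ and $\theta_h=\sum_{l=h}^{H-1}\eps_l\le\gapstar/2$, with $\theta_H=0$. Put $\psi_h^k=(U_h^k-\theta_h)_+$. Lemma~\ref{lem:key}, with $\eps=\eps_h$ and $\theta=\theta_{h+1}$, turns \eqref{eq:onestep} into
\[
\tfrac12\gap_h(s,a)+\psi_h^k(s)\le\bigl(c_h(n_h^k(s,a))-\eps_h\bigr)_++P_h\psi_{h+1}^k(s,a).
\]
This holds at every state and involves only quantities fixed before episode $k$ is played. We may therefore average it over the trajectory law of $\pi^k$, with no conditioning on $\mathcal G$. When we sum over $h$, the $\psi$ terms telescope. As $\psi_0^k\ge0$ and $\psi_H^k=0$, identity \eqref{eq:gaps} gives
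\begin{equation}\label{eq:episode}
\Delta_k\le\E_kY_k,\qquad Y_k\coloneqq2\sum_{h\in[H]}\bigl(c_h(n_h^k(s_h^k,a_h^k))-\eps_h\bigr)_+.
\end{equation}
Define $Y_k$ by this formula for all outcomes and all $k\in[K]$. Then $0\le Y_k\le H(H+1)$. Each of the first $k_0$ episodes has regret at most $H$, so
\begin{equation}\label{eq:regret}
R_K\le Hk_0+\sum_k\E_kY_k\qquad\text{on }\mathcal G.
\end{equation}

\paragraph{Total cost.}
For $c,\eps>0$,
\begin{equation}\label{eq:integral}
\sum_{n\ge1}\Bigl(\frac c{\sqrt n}-\eps\Bigr)_+\le\int_0^{c^2/\eps^2}\Bigl(\frac c{\sqrt z}-\eps\Bigr)dz=\frac{c^2}{\eps}.
\end{equation}
Successive visits to a triple have counts $0,1,2,\dots$. Hence, for every outcome,
\begin{align}
\sum_kY_k&\le2SA\sum_{h\in[H]}\Bigl[H-h+(H-h-1)\sum_{n\ge1}\Bigl(2\sqrt{L/n}-\frac{\gapstar}{H^2}\Bigr)_+\Bigr]\notag\\
&\le SA\Bigl[H(H+1)+H(H-1)\frac{4LH^2}{\gapstar}\Bigr]=\mmb.\label{eq:budget}
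\end{align}

\paragraph{The tail.}
We may assume $y>\mmb$. Apply Lemma~\ref{lem:chernoff} with $B=H(H+1)$, $m=\mmb$ and $\lambda=(y-m)/y$. Since $1-e^{-\lambda}\ge\lambda-\lambda^2/2$, its exponent is at most $-(y-m)^2/(2By)$. With \eqref{eq:regret} and \eqref{eq:budget}, this proves \eqref{eq:mb}.

To deduce \eqref{eq:km}, put $y=x-Hk_0$. If $y>HK$, the probability is zero. Otherwise $2H(H+1)y\le4H(H+1)(2H+1)K/3$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:mean}}

By \eqref{eq:budget}, $\E\sum_k\E_kY_k=\E\sum_kY_k\le\mmb$. Use \eqref{eq:regret} on $\mathcal G$ and $R_K\le HK$ on $\mathcal G^c$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:proof-lower}

Let the states and the actions be $0$ and $1$, with $s_0=0$. At step $0$, from either state, action $a$ pays $a$ and leads to state $a$. At later steps the state does not change and all rewards are zero. Then $\gapstar=1$, and $R_K$ is the number of episodes that begin with action $0$. The empirical kernel is exact at every visited triple.

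Put $W=H(H-1)/2$ and suppose that $R_K\le W^2L/4$. At any step, the pair $(0,0)$ is visited only in episodes that begin with action $0$. Its bonus at step $h$ is therefore always at least $2(H-h-1)/W$. Backward induction in \eqref{eq:ucbvi} gives
\[
V_h^k(0)\ge(H-h)(H-h-1)/W.
\]
The truncation does not interfere, because the right side is at most $H-h$. Thus $V_0^k(0)\ge2$ for every $k$.

If all triples visited in episode $k$ had counts above $W^2L$, unrolling \eqref{eq:ucbvi} along that episode would give $V_0^k(0)<1+\sum_h(H-h-1)/W=2$. So every episode visits a triple whose count is at most $W^2L$. There are $4H$ triples, and $L>\ln2$, so
\[
K\le4H(W^2L+1)=H^3(H-1)^2L+4H<H^5L.
\]
This proves the first assertion.

For the second, take $\alpha=\gamma=0$, so that the two schedules coincide and $L=\ln2+\mu$. Let $K=\lceil H^5L\rceil$ and $x=W^2L/4$, and let $\mu\to\infty$ with $H$ fixed. The left side of \eqref{eq:km} equals one. Here $m=4CH^3L$, so if $(H-1)^2>64CH$, then $x-H-m$ grows linearly in $L$. So does $K$, and the first term on the right tends to zero. The second term is $4HKe^{-2\mu}$, which also tends to zero.\hfill$\square$

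\medskip
For \KD, the same contradiction arises with any fixed $\mu$ and $\alpha\in(1/2,1)$ as $K\to\infty$. Taking $x=H$ instead shows that the positive part in \eqref{eq:km} is needed for every $H\ge2$.

\subsection{Proof of Theorem~\ref{thm:mf}}

\paragraph{Optimism.}
For $0\le i\le t$ let $w_{i,t}=\beta_i\prod_{j=i+1}^t(1-\beta_j)$. Since $\beta_0=1$, we have $\sum_{i=0}^tw_{i,t}=1$. Put $u_h^k=(V_h^k-V_h^*)(s_h^k)$, with $u_H^k=0$. Fix $(s,a,h)$, and let $k_1<\dots<k_t$ be the episodes before $k$ that visit it. Unrolling \eqref{eq:qlearning} gives
\begin{equation}\label{eq:unroll}
(Q_h^k-Q_h^*)(s,a)=w_{0,t}\bigl(H-Q_h^*(s,a)\bigr)+\sum_{i=1}^tw_{i,t}u_{h+1}^{k_i}+\sum_{i=1}^tw_{i,t}\bigl(\xi_i+b(i)\bigr).
\end{equation}
Here $\xi_i$ is $V_{h+1}^*$ at the $i$th sample of the triple, minus $P_hV_{h+1}^*(s,a)$. These variables are independent, centered, and confined to an interval of length $H$.

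Let $\mathcal E$ be the event that $|\sum_{i=1}^tw_{i,t}\xi_i|\le\sqrt{H^3\iota/t}$ for all triples and all $1\le t\le K$. By Hoeffding's inequality and Lemma~\ref{lem:weights}(a) in the Appendix,
\[
\PP(\mathcal E^c)\le2SAHKe^{-\iota}=e^{-\mu K^\alpha}.
\]
Work on $\mathcal E$. By Lemma~\ref{lem:weights}(b), the last sum in \eqref{eq:unroll} lies in $[0,c(t)]$, where $c(0)=0$ and $c(t)=9\sqrt{H^3\iota/t}$ for $t\ge1$. Backward induction on $h$ in \eqref{eq:unroll} now gives $Q_h^k\ge Q_h^*$, and hence $u_h^k\ge0$, for all $k$ and $h$.

\paragraph{Total gap.}
Take $(s,a)=(s_h^k,a_h^k)$ and write $d_h^k=\gap_h(s,a)$. Since $V_h^k(s)\le Q_h^k(s,a)$, equation \eqref{eq:unroll} implies
\[
d_h^k+u_h^k\le c(t)+w_{0,t}H+\sum_{i=1}^tw_{i,t}u_{h+1}^{k_i}.
\]
Let $\eps=\gapstar/(2H)$ and $\psi_h^k=(u_h^k-(H-h)\eps)_+$. Apply Lemma~\ref{lem:key} with $\theta=(H-h-1)\eps$, using the weights $w_{i,t}$ as probabilities:
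\[
\tfrac12d_h^k+\psi_h^k\le(c(t)-\eps)_++w_{0,t}H+\sum_{i=1}^tw_{i,t}\psi_{h+1}^{k_i}.
\]
Sum this over $k$. Each triple contributes each value of $t$ at most once. By Lemma~\ref{lem:weights}(c), each $\psi_{h+1}^{k'}$ therefore receives total weight at most $1+1/H$, and the terms $w_{0,t}H$ add up to at most $SA(H+1)$. With \eqref{eq:integral}, we obtain
\[
\tfrac12\sum_kd_h^k+\sum_k\psi_h^k\le D+\Bigl(1+\frac1H\Bigr)\sum_k\psi_{h+1}^k,
\]
where
\[
D=SA\Bigl(\frac{81H^3\iota}{\eps}+H+1\Bigr)\le\frac{165H^4SA\iota}{\gapstar}
\]
because $\iota\ge\ln2$ and $\gapstar\le H$. Multiply by $(1+1/H)^h$ and sum over $h$. The $\psi$ terms telescope, and the multipliers are at least one and sum to at most $(e-1)H$. With $Y_k=\sum_hd_h^k$, this gives
\[
\sum_kY_k\le2(e-1)HD\le\mmf/2\qquad\text{on }\mathcal E.
\]

\paragraph{The tail.}
For every outcome, $0\le Y_k\le H(H+1)/2$, and $R_K=\sum_k\E_kY_k$ by \eqref{eq:gaps}. The bound on $\E[R_K]=\E\sum_kY_k$ follows. If $H=1$, then $\E_kY_k=Y_k$, so $R_K\le\mmf/2$ on $\mathcal E$ and the tail bound holds. If $H\ge2$, use Lemma~\ref{lem:chernoff} with $B=3H^2/4$, $m=\mmf/2$ and $\lambda=3/2$. Since $1-e^{-3/2}\ge3/4$, it gives
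\[
\PP(\{R_K\ge x\}\cap\mathcal E)\le\exp\bigl(-(x-\mmf)/H^2\bigr).
\]
Adding $\PP(\mathcal E^c)$ proves the claim for $x\ge\mmf$. For smaller $x$ it is trivial.\hfill$\square$

\appendix
\section*{Appendix}

The following estimates are those of \citet[Lemma~4.1]{jin}, adapted to the step size used here, whose index is shifted by one.

\begin{lemma}\label{lem:weights}
For $t\ge1$ in (a) and (b), and for $i\ge0$ in (c),
\[
\textnormal{(a)}\ \sum_{i=1}^tw_{i,t}^2\le\frac{2H}t,\qquad
\textnormal{(b)}\ \frac1{2\sqrt t}\le\sum_{i=1}^t\frac{w_{i,t}}{\sqrt i}\le\frac2{\sqrt t},\qquad
\textnormal{(c)}\ \sum_{t\ge i}w_{i,t}\le1+\frac1H.
\]
\end{lemma}

\begin{proof}
We have $w_{i,t}/w_{i-1,t}=(H+i)/i$, so the weights increase with $i$. They sum to one and the largest is $\beta_t\le2H/t$, which gives (a). The smallest, $w_{0,t}$, is at most $1/2$, which gives the lower bound in (b). Since $1/\sqrt i$ decreases, Chebyshev's sum inequality bounds the sum in (b) by $t^{-1}\sum_{i=1}^t1/\sqrt i\le2/\sqrt t$.

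Finally, $(H+t+2)w_{i,t+1}=(t+1)w_{i,t}$, that is,
\[
Hw_{i,t}=(H+t+1)w_{i,t}-(H+t+2)w_{i,t+1}.
\]
Summing over $t\ge i$ gives $H\sum_{t\ge i}w_{i,t}\le(H+i+1)\beta_i=H+1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman}
D.~Freedman.
\newblock Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
\newblock \emph{Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\end{document}
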